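# Strong Mixing and the Block Jackknife for Arbitrary Statistics of Planar Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

Politis and Romano (1993) justified block resampling for averages of block functions of a homogeneous random field that is strong mixing in Rosenblatt's sense. We consider arbitrary statistics of a homogeneous finite-range Markov field on $\mathbf Z^2$ whose single-site conditional laws satisfy a Doeblin condition. In this class, strong mixing is necessary and sufficient for the block jackknife to be conservative in expectation for all square-integrable statistics at once, up to a factor that tends to one with the block size. For strictly positive finite-state fields it is also equivalent to a spectral gap for the Gibbs sampler.

Two results on confidence intervals follow for the strong mixing fields of this class. If the jackknife with growing blocks is asymptotically unbiased and no block dominates, then it is consistent and the studentized statistic is asymptotically standard normal. If the jackknife differences are asymptotically local, then a fixed large block size gives intervals for the mean of the statistic with at least nearly nominal coverage. Finally, for finite-state strong mixing planar Markov fields, with or without the Doeblin condition, the circular block bootstrap with slowly growing blocks recovers the whole law in Ornstein's distance.

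*AMS subject classifications.* Primary 62M40; secondary 62G09, 60G60.

*Key words and phrases.* Bootstrap, Efron–Stein inequality, jackknife, Markov random fields, maximal correlation, spectral gap, strong mixing.

## 1. Introduction

Let $\{X(\mathbf t),\mathbf t\in\mathbf Z^2\}$ be a homogeneous random field observed on a finite set $\mathbf E$, and let $T$ be a statistic whose accuracy is to be assessed. The block jackknife of Künsch (1989) and Liu and Singh (1992) deletes one block of observations at a time and adds up the squared changes in $T$. Politis and Romano (1993) extended it to random fields, aiming at one algorithm that would serve for nearly every parameter. Their theory rests on Rosenblatt's strong mixing condition, which places no restriction on the size or shape of the two index sets. It covers averages of block functions and smooth functions of such averages, and it assumes a central limit theorem. Subsampling (cf. Politis and Romano (1994)) reaches other statistics, but presupposes a limit law.

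For independent data the jackknife has a guarantee that needs no structure at all: it does not underestimate the variance on average (cf. Efron and Stein (1981), Steele (1986)). We ask which random fields have this guarantee. For planar Markov fields with a Doeblin condition, they turn out to be exactly the fields that satisfy the mixing assumption of Politis and Romano (Theorem 1). No mixing rate is needed, and the constant is asymptotically the Efron–Stein constant $1$. Theorems 2 and 3 turn the inequality into confidence intervals, without assuming linearity or a limit law. Theorem 4 concerns the whole distribution of a finite-state field.

Inequalities of Efron–Stein type for Markov fields are Poincaré inequalities for the Gibbs sampler. Park and Wager (2026) use this link to build a conservative jackknife for randomized experiments. The classical route to such inequalities assumes mixing *uniformly over boundary conditions* (cf. Stroock and Zegarlinski (1992), Dyer et al. (2004)). Peyre (2010) obtains a spectral gap from maximal correlations, but needs them to be small under conditioning as well. Yin and Khemani (2026) relax the strong spatial mixing hypothesis in results on fast mixing, and Guo and Zhang (2026) use maximal correlation to control block dynamics on planar graphs. Rosenblatt's condition concerns only the unconditional law, and gives no direct information about rare boundary conditions. The main point of this paper is that in the plane it is nevertheless enough.

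Several ingredients are borrowed. That thin strips behave well under every boundary condition is the principle behind the theorem of Martinelli, Olivieri and Schonmann (1994). The necessity part of Theorem 1 adapts Gosset and Huang (2016) and uses the detectability lemma of Anshu, Arad and Vidick (2016). The locality condition of Theorem 3 is modelled on Penrose (2001), who treats independent variables.

All the theorems are restricted to two dimensions and to Markov fields. We do not settle higher dimensions or general strong mixing fields.

## 2. Some definitions and assumptions

Throughout, $X$ is homogeneous and takes values in a Borel set $S\subset\mathbf R^d$. Distances $d(\cdot,\cdot)$ in $\mathbf Z^2$ are in the supremum norm, and $X_\Lambda=\{X(\mathbf t),\mathbf t\in\Lambda\}$. A function of $X$ is *local* if it depends on finitely many sites. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$. Let
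$$\alpha(k)=\sup|P(F\cap G)-P(F)P(G)|,\qquad \rho(k)=\sup|\mathrm{Corr}(f,g)| .$$
Here $F,f$ are determined by $X_\Lambda$, while $G,g$ are determined by $X_{\Lambda'}$, and the suprema run over all $\Lambda,\Lambda'$ with $d(\Lambda,\Lambda')\ge k$. In computing $\rho(k)$ it suffices to use finite sets and bounded functions. Always $\alpha(k)\le\rho(k)$. Bradley (1993) proved that for a homogeneous field in two or more dimensions, $\alpha(k)\to0$ implies $\rho(k)\to0$.

**Assumptions:**

$(A_0)$ $\alpha(k)\to0$ as $k\to\infty$.

$(A_1)$ There is an integer $r\ge1$ such that, for each finite $\Lambda$, the conditional law of $X_\Lambda$ given the rest of the field depends only on the $X(\mathbf t)$ with $0<d(\mathbf t,\Lambda)\le r$.

$(A_2)$ These conditional laws have versions $\gamma_\Lambda(\cdot|x)$ that are defined for all configurations $x$, depend only on the same sites, and are consistent: redrawing $\Lambda'\subset\Lambda$ from $\gamma_{\Lambda'}$ preserves $\gamma_\Lambda(\cdot|x)$. Moreover, for some $\kappa\in(0,1)$ and some probability measure $\lambda$,
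$$\gamma_{\{\mathbf t\}}(\cdot|x)\ge\kappa\lambda(\cdot)\quad\text{for all }\mathbf t,x .$$

Assumptions $A_1$ and $A_2$ hold for every homogeneous Gibbs field with a bounded finite-range potential, at any temperature. Taking for $\lambda$ the point mass at $0$, they also hold for the hard-core and auto-Poisson models.

For finite $\Lambda$ put
$$P_\Lambda f=E(f\,|\,X_{\Lambda^c}),\qquad D_\Lambda=I-P_\Lambda .$$
Call a family $\mathcal F$ of finite sets *separated* if its members are at mutual distances greater than $r$. Under $A_1$, the pieces $X_\Lambda$, $\Lambda\in\mathcal F$, are conditionally independent given the field off their union. Hence the projections $P_\Lambda$ commute, and their product $P_{\mathcal F}$ is conditional expectation given the field off the union. If $\mathcal F=\{\Lambda_1,\Lambda_2,\dots\}$, then
$$I-P_{\mathcal F}=\sum_jQ_{\Lambda_j},\qquad Q_{\Lambda_j}=P_{\Lambda_1}\cdots P_{\Lambda_{j-1}}D_{\Lambda_j}, \tag{1}$$
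and the $Q_{\Lambda_j}$ are mutually orthogonal projections. On a local function only the members of $\mathcal F$ that meet its support act, and the result is again local.

**Lemma 1** *Under $A_1$, $\rho(k+l+r)\le\rho(k)\rho(l)$. Thus either $\rho(k)=1$ for all $k$, or $\rho(k)$ decays exponentially.*

The next lemma is the key to Theorems 1–3. Roughly, forgetting a proportion $p$ of the plane, in large pieces, removes at least a proportion $p$ of the variance of any function.

**Lemma 2** *Assume $A_0,A_1,A_2$. For each $\varepsilon\in(0,1)$ there is an $\ell$, with $\log\ell=O(\varepsilon^{-1}\log(2/\varepsilon))$, that has the following property. Let $\mathcal F$ be a random separated family, independent of $X$, such that each $\ell\times\ell$ square lies inside a member of $\mathcal F$ with probability at least $p$. Then for all $f\in L^2$,*
$$E_{\mathcal F}\|f-P_{\mathcal F}f\|^2\ge(1-\varepsilon)\,p\,\mathrm{Var}f . \tag{2}$$

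## 3. Block resampling for arbitrary statistics

**3.1 The jackknife.** A *statistic* is a square-integrable function $T$ of $X_{\mathbf E}$, with $\mathbf E$ finite. A *block* is a $b\times b$ square. For each block $B$ that meets $\mathbf E$, let $T_{(B)}$ be any square-integrable function of $X_{\mathbf E\setminus B}$. It may be the statistic recomputed without $B$, or with the values in $B$ imputed. We call this choice the *deletion rule*. Define
$$\Delta_B=T-T_{(B)},\qquad \hat V_b=\frac1{b^2}\sum_{B}\Delta_B^2, \tag{3}$$
with $\Delta_B=0$ when $B$ misses $\mathbf E$. For a sample mean, (3) is the estimator of Politis and Romano (1993) with fully overlapping blocks, apart from normalization and the blocks on the boundary.

**Theorem 1** *Under $A_1$ and $A_2$ the following are equivalent.*

*(i) The field is strong mixing, i.e., $A_0$ holds.*

*(ii) $\rho(k)<1$ for some $k$.*

*(iii) $\rho(k)\le Ce^{-ck}$ for some $C,c>0$.*

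*(iv) For some $b$ and some $C<\infty$, $\mathrm{Var}\,T\le C\,E\hat V_b$ for all $\mathbf E$, all statistics and all deletion rules.*

*(v) There are numbers $\varepsilon_b\to0$ such that, for all $b$, all $\mathbf E$, all statistics and all deletion rules,*
$$E\hat V_b\ge(1-\varepsilon_b)\,\mathrm{Var}\,T . \tag{4}$$

*When these hold, one may take $\varepsilon_b=O(\log\log b/\log b)$.*

The bound (4) holds at every sample size, and $\varepsilon_b$ depends only on the field. If strong mixing fails, then at every block size there are statistics and deletion rules for which the jackknife underestimates the variance by an arbitrarily large factor.

**Corollary 1** *Assume $A_1$ and $A_2$, with $S$ finite and $\lambda$ charging every point of $S$. Then $A_0$ holds if and only if the single-site Gibbs sampler has a spectral gap, that is, $\mathrm{Var}f\le C\sum_{\mathbf t}\|D_{\{\mathbf t\}}f\|^2$ for some $C$ and all local $f$.*

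**3.2 Confidence intervals.** Now let $T_N$ be statistics on sets $\mathbf E_N$ of $N$ sites, of any shape, with $\sigma_N^2=\mathrm{Var}\,T_N>0$. Theorem 1 shows that the jackknife is asymptotically biased upward, if at all. When this bias vanishes and no block dominates, nothing else can go wrong.

**Theorem 2** *Assume $A_0,A_1,A_2$, and let $b=b_N\to\infty$. Suppose that*

*(i) $E\hat V_b/\sigma_N^2\to1$;*

*(ii) $b^{-2}\sigma_N^{-2}\sum_BE\big[\Delta_B^2\,1\{|\Delta_B|>\eta\sigma_N\}\big]\to0$ for every $\eta>0$.*

*Then $E|\hat V_b/\sigma_N^2-1|\to0$, and*
$$\frac{T_N-ET_N}{\hat V_b^{1/2}}\stackrel{\mathcal L}{\Longrightarrow}N(0,1). \tag{5}$$

If the bias does not vanish, the intervals remain asymptotically conservative under a condition that can be checked on the deletion rule alone. Fix $b$, and consider the following assumption.

$(A_3)$ For every $\eta>0$ there is a $k$ such that, for all large $N$, there are variables $\xi_B$, indexed by the blocks meeting $\mathbf E_N$, with these properties: $\xi_B$ depends only on the sites within distance $k$ of $B$, $|\xi_B|\le kN^{-1/2}$, and
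$$\sum_BE(\Delta_B/\sigma_N-\xi_B)^2\le\eta .$$

When $\sigma_N$ is of order $N^{-1/2}$, this says that the variables $N\Delta_B$ can be approximated in mean square by bounded local functions.

**Theorem 3** *Assume $A_0,A_1,A_2$. For every sufficiently large fixed $b$, assumption $A_3$ implies $(T_N-ET_N)/\sigma_N\stackrel{\mathcal L}{\Longrightarrow}N(0,1)$ and, for $z>0$,*
$$\liminf_{N\to\infty}P\{|T_N-ET_N|\le z\hat V_b^{1/2}\}\ge2\Phi\big(z\sqrt{1-\varepsilon_b}\big)-1 . \tag{6}$$
*The bound (6) also holds if the $\Delta_B$ in (3) are first centered at their average over the blocks meeting $\mathbf E_N$.*

**3.3 The circular bootstrap.** Let $S$ be finite, and let $\mathbf E_N$ be a square whose side is a multiple of $b$. Wrap the data on a torus, and tile $\mathbf E_N$ with independent draws from its $N$ blocks. Let $P^\star$ be the conditional law of the resulting field, and $P_N$ the law of $X_{\mathbf E_N}$. Ornstein's distance $\bar d$ between two laws on the same finite set of sites is the smallest expected fraction of disagreeing sites over all couplings.

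**Theorem 4** *Let $S$ be finite and assume only $A_0$ and $A_1$. There are $C,c>0$ such that*
$$E\,\bar d(P^\star,P_N)\le C\big(b^{-c}+b\,|S|^{b^2/2}N^{-1/2}\big). \tag{7}$$
*In particular, the left side tends to zero if $b\to\infty$ and $b^2=o(\log N)$.*

Thus the bootstrap law is close to the sampling law, in Wasserstein distance, simultaneously for all statistics that move by at most $1/N$ when one observation is changed. This is a statement at the scale of the law of large numbers, not at the scale $N^{-1/2}$.

## 4. Some remarks and examples

**4.1 The constant.** Let $T$ be a sample mean over a large square, with finite second moments and positive limiting variance. Delete a block by replacing its values with their expectation. Then $E\hat V_b/\mathrm{Var}\,T\to1$ as the square and then $b$ grow. So the limiting constant in (4) cannot be improved.

**4.2 A nonlocal statistic.** Let $S$ be finite, let $\mathbf E_N$ be a square, and let $NT_N$ be the number of connected single-colour clusters in $\mathbf E_N$. Define $T_{(B)}$ by painting $B$ in a fixed colour. Then $N\Delta_B$ is bounded. It is determined by the colours in and next to $B$, and by which neighbours of $B$ are joined by single-colour paths in $\mathbf E_N\setminus B$.

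For blocks far from the boundary, each such connection event lies between its version in the $k$-neighbourhood of $B$ and its version in the whole plane. The probability that these two versions differ tends to zero with $k$. Hence $A_3$ holds whenever $\liminf N\sigma_N^2>0$, and Theorem 3 applies whether or not the colours percolate.

**4.3 The Ising model.** For the planar Ising model in zero field above the critical temperature, the Gibbs sampler has a gap (cf. Martinelli, Olivieri and Schonmann (1994)), so (4) holds. In the plus phase below the critical temperature there is no gap (cf. Bodineau and Martinelli (2002)). By Corollary 1 that phase is not strong mixing, and the jackknife is not conservative for all statistics, although covariances decay exponentially.

**4.4 The whole law.** Ornstein and Weiss (1990) showed that concatenating empirical blocks recovers a Bernoulli sequence in $\bar d$. Hoffman (1999) constructed a Markov field that has the Kolmogorov property but is not Bernoulli. The proof of Theorem 4 verifies the very weak Bernoulli property, so a finite-state planar example of that kind cannot be strong mixing. A different resampling scheme that aims at the whole law is studied by Levina and Bickel (2006).

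**4.5 Higher dimensions.** Lemma 1 and the implication from (iv) to (ii) extend to every dimension. Our proof of Lemma 2 does not: its strips become slabs, and a slab can have a phase transition under some boundary conditions.

## 5. Technical Proofs

**Proof of Lemma 1.** Let $f,g$ be centered functions of finite sets $\Lambda_1,\Lambda_2$ at distance at least $k+l+r$. Put $\Lambda=\{\mathbf t:d(\mathbf t,\Lambda_1)<k\}$. Then $\|P_\Lambda f\|\le\rho(k)\|f\|$. By $A_1$, $P_\Lambda f$ depends only on sites at distance at least $l$ from $\Lambda_2$. Therefore
$$|\langle f,g\rangle|=|\langle P_\Lambda f,g\rangle|\le\rho(l)\rho(k)\|f\|\,\|g\|.\qquad\square$$

**Proof of Lemma 2.** By Bradley's theorem and Lemma 1, $\rho(k)$ decays exponentially. We may assume $Ef=0$. The integers $m,k,w\ge2$ are chosen below, and $h=m(k+r)$.

*Step 1: strips.* For $i=0,\dots,m-1$ let
$$G_i=\{\mathbf t:\ t_2-i(k+r)\bmod h\in\{0,\dots,r-1\}\},$$
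and let $K_i$ be conditional expectation given $X_{G_i}$. The sets $G_i$ are interlaced, but their mutual distances exceed $k$. Hence
$$\Big\|\sum_iK_if\Big\|^2\le(1+m\rho(k))\sum_i\|K_if\|^2 .$$
Since $\sum_i\|K_if\|^2=\langle f,\sum_iK_if\rangle$, the Cauchy–Schwarz inequality gives
$$\frac1m\sum_i\|K_if\|^2\le\Big(\frac1m+\rho(k)\Big)\|f\|^2 . \tag{8}$$

*Step 2: cutting the strips.* Fix $i$. The complement of $G_i$ consists of horizontal strips of height $h-r$. Divide each strip into *cells* $\{jr\le t_1<(j+1)r\}$, $j\in\mathbf Z$. For $u=0,\dots,w-1$, remove the cells with $j\equiv u\pmod w$. The rectangles that remain form a separated family $\mathcal R_{i,u}$. Put $L=w^{-1}\sum_uP_{\mathcal R_{i,u}}$. We claim that, in operator norm,
$$\|L-K_i\|\le q:=\frac2{\kappa'w},\qquad\text{where }\kappa'=\kappa^{rh}. \tag{9}$$

For a bounded local $g$, let $\delta_c(g)$ be the supremum of $|g(x)-g(y)|$ over configurations that agree off the cell $c$. Put $\delta(g)=\sum_c\delta_c(g)$. We define $P_{\mathcal R_{i,u}}g$ everywhere by means of the kernels in $A_2$. If $c$ is not removed, then $\delta_c(P_{\mathcal R_{i,u}}g)=0$.

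Suppose $c$ is removed. A change in $c$ affects only the laws of the two adjacent rectangles in the same strip. Generate each of them one cell at a time, moving away from $c$. The conditional law of the next cell is always at least $\kappa'$ times the product measure $\lambda^{\text{cell}}$. Indeed, by consistency that law is unchanged if the sites of the cell are redrawn one by one, and each redraw comes from $\lambda$ with probability $\kappa$.

So two copies can be coupled to agree on the next cell with probability at least $\kappa'$. Cells have width $r$, so after one agreement the remaining laws coincide. A cell $j$ steps from $c$ therefore differs with probability at most $(1-\kappa')^j$. This gives
$$\delta_c(P_{\mathcal R_{i,u}}g)\le\sum_{c'}(1-\kappa')^{|c-c'|}\delta_{c'}(g),$$
where $c'$ ranges over the strip of $c$ and $|c-c'|$ counts steps. Each cell is removed for exactly one value of $u$, so $\delta(Lg)\le q\,\delta(g)$.

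It follows that $L^jg$ is uniformly within $q^j\delta(g)$ of a function of $X_{G_i}$. As $LK_i=K_iL=K_i$, we obtain
$$\|(L-K_i)^jg\|=\|L^jg-K_iL^jg\|\le q^j\delta(g)\quad\text{for all }j\ge1 .$$
The operator $L-K_i$ is self-adjoint, so the spectral measure of $g$ is carried by $[-q,q]$. Bounded local functions are dense, and (9) follows. (This last argument is Lemma 0.3.1 of Peyre (2010).)

Choose $m$, then $k$, then $w$, so that $1/m$, $\rho(k)$ and $q$ are each at most $\varepsilon/3$. Let $\mathcal R=\mathcal R_{i,u}$ with $(i,u)$ uniformly random. By (8) and (9),
$$E_{\mathcal R}\|f-P_{\mathcal R}f\|^2\ge(1-\varepsilon)\|f\|^2 . \tag{10}$$
All the rectangles have sides at most $\ell=\max(h,wr)$. We can take $m=O(1/\varepsilon)$ and $k=O(\log(2/\varepsilon))$, which gives the stated bound on $\log\ell$.

*Step 3: passing to $\mathcal F$.* Fix $\mathcal R$ and apply (1) to it. If $R\in\mathcal R$ lies inside a member of $\mathcal F$, then $D_RP_{\mathcal F}=0$, and so $Q_RP_{\mathcal F}=0$. By Bessel's inequality,
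$$\|f-P_{\mathcal F}f\|^2\ge\sum_{R\in\mathcal R}1\{R\text{ lies inside a member of }\mathcal F\}\,\|Q_Rf\|^2 .$$
The expectation of the right side over $\mathcal F$ is at least $p\|f-P_{\mathcal R}f\|^2$. Now average over $\mathcal R$ and use (10). $\square$

**Proof of Theorem 1.** Statements (i), (ii) and (iii) are equivalent by Bradley's theorem and Lemma 1, and (v) implies (iv).

For $\mathbf s\in\{0,\dots,b+r-1\}^2$, let $\mathcal B_{\mathbf s}$ be the grid of blocks with lower left corners in $\mathbf s+(b+r)\mathbf Z^2$. Each grid is separated, and each block belongs to exactly one grid. Write $\mathrm{Av}$ for the average over $\mathbf s$.

*(i) implies (v).* For $b\ge\ell$, a uniformly random grid covers a given $\ell\times\ell$ square with probability $(b-\ell+1)^2/(b+r)^2$. Apply Lemma 2 with $\varepsilon$ equal to a large multiple of $\log\log b/\log b$, so that $\ell\le\sqrt b$ for large $b$. We get
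$$\mathrm{Av}\|f-P_{\mathcal B_{\mathbf s}}f\|^2\ge(1-\varepsilon_b)\mathrm{Var}f,\qquad f\in L^2, \tag{11}$$
with $\varepsilon_b$ of the stated order; for small $b$ put $\varepsilon_b=1$. Since $D_BT_{(B)}=0$, we have $D_BT=D_B\Delta_B$. Using (1),
$$(1-\varepsilon_b)\mathrm{Var}\,T\le\mathrm{Av}\|T-P_{\mathcal B_{\mathbf s}}T\|^2\le\mathrm{Av}\sum_{B\in\mathcal B_{\mathbf s}}\|D_BT\|^2\le\mathrm{Av}\sum_{B\in\mathcal B_{\mathbf s}}\|\Delta_B\|^2\le E\hat V_b . \tag{12}$$

*(iv) implies (ii).* For local $f$, take $\mathbf E$ large, $T=f$ and $T_{(B)}=P_Bf$. Then (iv) gives
$$\mathrm{Var}f\le C\sum_B\|D_Bf\|^2 . \tag{13}$$
Let $\Gamma$ be the product of the $(b+r)^2$ projections $P_{\mathcal B_{\mathbf s}}$ in a fixed order, and let $f$ be local and centered. We first repeat the argument of Anshu, Arad and Vidick (2016).

List the blocks $B_1,\dots,B_n$ that meet a large finite set, grid by grid. Put
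$$f_0=f,\qquad f_j=P_{B_j}f_{j-1},\qquad a_j=\|D_{B_j}f_{j-1}\| .$$
If the set is large enough, then $f_n=\Gamma f$, and $D_B\Gamma f=0$ for every unlisted block. Also $\sum_ja_j^2=\|f\|^2-\|\Gamma f\|^2$.

We have $D_{B_i}f_i=0$. For $j>i$, commutation of distant projections gives
$$\|D_{B_i}f_j\|\le\|D_{B_i}f_{j-1}\|+a_j\,1\{d(B_i,B_j)\le r\}.$$
At most $\nu=(2b+2r)^2$ blocks lie within distance $r$ of a given one. Hence
$$\sum_B\|D_B\Gamma f\|^2\le\nu^2\big(\|f\|^2-\|\Gamma f\|^2\big).$$
Applying (13) to $\Gamma f$ yields $\|\Gamma f\|\le\theta\|f\|$, where $\theta^2=C\nu^2/(1+C\nu^2)<1$.

Now let $f,g$ be centered functions of norm one, supported on finite sets at distance at least $b$. Let $\mathcal B'$ consist of the blocks of $\mathcal B_{\mathbf s}$ that meet the support of $f$. None of them meets the support of $g$, so
$$\|f-P_{\mathcal B_{\mathbf s}}f\|=\|(I-P_{\mathcal B'})(f-g)\|\le\|f-g\| .$$
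By telescoping,
$$1-\theta\le\|f-\Gamma f\|\le(b+r)^2\|f-g\|.$$
Thus $\langle f,g\rangle$ is uniformly bounded away from $1$, and $\rho(b)<1$. $\square$

**Proof of Corollary 1.** The stated inequality implies (iv) with $b=1$. Conversely, $A_0$ gives (13) for some $b$. Each conditional law $\gamma_B(\cdot|x)$ lives on the finite set $S^B$, and its point masses are bounded below uniformly in $x$. Joining any two configurations by single-site changes therefore gives
$$\|D_Bf\|^2\le C_b\sum_{\mathbf t\in B}\|D_{\{\mathbf t\}}f\|^2 .$$
Sum this over $B$. $\square$

**Proof of Theorem 2.** Normalize so that $ET=0$ and $\sigma_N=1$, and put $Y_B=D_BT$. By (i), every member of (12) tends to one. Since $\Delta_B-Y_B$ is orthogonal to $Y_B$, and by (ii),
$$\mathrm{Av}\sum_{B\in\mathcal B_{\mathbf s}}\|\Delta_B-Y_B\|^2\to0,\qquad\mathrm{Av}\,E\max_{B\in\mathcal B_{\mathbf s}}Y_B^2\to0 . \tag{14}$$

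*Step 1: conditional linearity.* For a separated family $\mathcal F$ of blocks, decompose $T$ into the orthogonal pieces
$$T_J=\prod_{B\in J}D_B\prod_{B\in\mathcal F\setminus J}P_B\,T,\qquad J\subset\mathcal F .$$
Only finitely many are nonzero. Then $Y_B=\sum_{J\ni B}T_J$. Put $U_B=T_{\{B\}}=P_{\mathcal F\setminus\{B\}}Y_B$. Since $j\le2(j-1)$ for $j\ge2$,
$$\sum_{B\in\mathcal F}\|Y_B-U_B\|^2=\sum_{|J|\ge2}|J|\,\|T_J\|^2\le2\Big(\sum_{B\in\mathcal F}\|Y_B\|^2-\|T-P_{\mathcal F}T\|^2\Big). \tag{15}$$
Take $\mathcal F=\mathcal B_{\mathbf s}$. By (12) and (15),
$$\mathrm{Av}\sum_{B\in\mathcal B_{\mathbf s}}\|Y_B-U_B\|^2\to0,\qquad\mathrm{Av}\Big\|T-\sum_{B\in\mathcal B_{\mathbf s}}U_B\Big\|^2\to0 . \tag{16}$$
Let $\phi_{\mathbf s}=(\sum_{B\in\mathcal B_{\mathbf s}}Y_B^2)^{1/2}$. The $U_B$ are orthogonal, so (16) implies $\mathrm{Av}(\|\phi_{\mathbf s}\|-1)^2\to0$.

*Step 2: $\mathrm{Av}\,\mathrm{Var}\,\phi_{\mathbf s}\to0$.* The $U_B$ may still depend on the whole field off the grid. We control this by comparing two independent grids.

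Fix $p\in(0,1)$ and an integer $M\ge40$. Partition the plane into *tiles* of side $Mb$, with a uniformly random shift, and mark each tile independently with probability $p$. Let $\mathbf s,\mathbf s'$ be uniform, and let all these choices be independent. Define:

- $\mathcal G$, the blocks of $\mathcal B_{\mathbf s'}$ that lie inside a marked tile;
- $\mathcal H$, the blocks of $\mathcal B_{\mathbf s}$ at distance more than $r$ from all marked tiles;
- $\mathcal F=\mathcal G\cup\mathcal H$, which is separated.

Write $E'$ for expectation over these choices.

Fix $\ell$, and consider an $\ell\times\ell$ square $Z$, with $b$ large. Its $2b$-neighbourhood meets at most four tiles, and meets more than one with probability at most $10/M$. If the neighbourhood lies inside a marked tile, then $\mathcal G$ covers $Z$ whenever $\mathcal B_{\mathbf s'}$ does. If it meets no marked tile, then $\mathcal H$ covers $Z$ whenever $\mathcal B_{\mathbf s}$ does. Hence $\mathcal G$ covers $Z$ with probability at least $p/2$ for large $N$, and $\mathcal F$ covers $Z$ with probability at least $1-40p/M-o(1)$.

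Lemma 2, with $\varepsilon$ arbitrary, gives
$$E'\|T-P_{\mathcal F}T\|^2\ge1-40p/M-o(1).$$
Given the marked tiles, a block can enter $\mathcal F$ through only one of the two grids. It therefore belongs to $\mathcal F$ with probability at most $(b+r)^{-2}$, and $E'\sum_{B\in\mathcal F}\|Y_B\|^2\le1+o(1)$. For $B\in\mathcal H$ we have $\mathcal G\subset\mathcal F\setminus\{B\}$, so (15) yields
$$E'\sum_{B\in\mathcal H}\|Y_B-P_{\mathcal G}Y_B\|^2\le80p/M+o(1). \tag{17}$$

Put
$$\psi=\Big(\sum_{B\in\mathcal H}(P_{\mathcal G}Y_B)^2\Big)^{1/2},\qquad R=\sum_{B\in\mathcal B_{\mathbf s}\setminus\mathcal H}Y_B^2 .$$
Then $P_{\mathcal G}\psi=\psi$ and, with $0/0=0$,
$$|\phi_{\mathbf s}-\psi|\le\frac R{\phi_{\mathbf s}}+\Big(\sum_{B\in\mathcal H}(Y_B-P_{\mathcal G}Y_B)^2\Big)^{1/2}. \tag{18}$$

Condition on everything except the marks. A block of $\mathcal B_{\mathbf s}$ fails to be in $\mathcal H$ with probability at most $4p$. Two such events are independent unless the two blocks are within distance $r$ of a common tile, and each block is so related to at most $16M^2$ blocks of the grid. The conditional mean of $R^2$ is therefore at most
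$$16p^2\phi_{\mathbf s}^4+16M^2\phi_{\mathbf s}^2\max_{B\in\mathcal B_{\mathbf s}}Y_B^2 .$$
By (14), $E'\|R/\phi_{\mathbf s}\|^2\le16p^2+o(1)$.

Finally, $\mathcal G$ is independent of $\mathbf s$. Apply Lemma 2 to $\phi_{\mathbf s}$ and $\mathcal G$ with $\varepsilon=1/2$, and then use (17) and (18):
$$\frac p4\,\mathrm{Av}\,\mathrm{Var}\,\phi_{\mathbf s}\le E'\|\phi_{\mathbf s}-P_{\mathcal G}\phi_{\mathbf s}\|^2\le E'\|\phi_{\mathbf s}-\psi\|^2\le32p^2+\frac{160p}M+o(1).$$
Divide by $p$, and let $N\to\infty$, then $p\to0$ and $M\to\infty$. This proves the claim.

*Step 3: conclusion.* Regard $\mathbf s$ as random. By Steps 1 and 2, $\phi_{\mathbf s}\to1$ in $L^2$. By (14) and (16), both $\sum_{B\in\mathcal B_{\mathbf s}}\Delta_B^2$ and $\sum_{B\in\mathcal B_{\mathbf s}}U_B^2$ then tend to one in $L^1$. Averaging the first over $\mathbf s$ gives $E|\hat V_b-1|\to0$.

Given $\mathbf s$ and the field off the grid, the $U_B$ are independent and centered, so they form a martingale difference array. By (14) and (16), $E\max_BU_B^2\to0$. The theorem of McLeish (1974) states that the row sums of a martingale difference array are asymptotically $N(0,1)$ if the largest term tends to zero in $L^2$ and the sum of squares tends to one in probability. Together with (16) and Slutsky's theorem, this proves (5). $\square$

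**Proof of Theorem 3.** Take $b$ with $\varepsilon_b<1$, and normalize as before. By (11), the nonnegative operator $\bar P=\mathrm{Av}\,P_{\mathcal B_{\mathbf s}}$ has norm at most $\varepsilon_b$ on centered functions. For any $m$,
$$T=\bar P^mT+\sum_{j<m}\bar P^j(I-\bar P)T .$$
By (1),
$$(I-P_{\mathcal B_{\mathbf s}})T=\sum_{B\in\mathcal B_{\mathbf s}}Q_B\Delta_B .$$
The $Q_B$ of one grid are mutually orthogonal, so replacing each $\Delta_B$ by $\xi_B$ changes this sum by at most $\sqrt\eta$ in norm. Hence
$$\|T-W\|\le\varepsilon_b^m+m\sqrt\eta,\qquad W=\sum_B\zeta_B,\quad\zeta_B=(b+r)^{-2}\sum_{j<m}\bar P^jQ_B\xi_B . \tag{19}$$
For fixed $m$ and $\eta$ there are $O(N)$ terms $\zeta_B$. They are centered, are $O(N^{-1/2})$, and depend only on sites within distance $k+m(b+r)$ of $B$.

We treat $W$ by the method of Bolthausen (1982). Let $l=(\log N)^2$, and let $W_B$ be the sum of the $\zeta_{B'}$ with $d(B,B')\le l$. Then $|W_B|=O(l^2N^{-1/2})$, and
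$$e^{iuW}=e^{iu(W-W_B)}+iuW_Be^{iuW}+O(u^2W_B^2).$$
Multiply by $i\zeta_B$, take expectations, and sum over $B$. The first term contributes $o(1)$, because $\rho$ decays exponentially. The last contributes $O(u^2l^4N^{-1/2})$.

Exponential decay also shows that $\sum_B\zeta_BW_B$ has mean $\mathrm{Var}\,W+o(1)$ and variance $O(l^6/N)$. So $\chi(u)=Ee^{iuW}$ satisfies
$$\chi'(u)=-u\,\mathrm{Var}(W)\chi(u)+o(1)$$
uniformly on bounded sets, and hence $\chi(u)-\exp(-u^2\mathrm{Var}(W)/2)\to0$. Letting $\eta\to0$ and then $m\to\infty$ in (19) gives $T\stackrel{\mathcal L}{\Longrightarrow}N(0,1)$.

Next, $A_3$ with $\eta=1$ shows that $\sum_B\|\Delta_B\|^2$ is bounded. Hence
$$E\Big|\sum_B\Delta_B^2-\sum_B\xi_B^2\Big|=O(\sqrt\eta),$$
while $\mathrm{Var}\sum_B\xi_B^2=O(1/N)$ for fixed $\eta$. Thus $\hat V_b-E\hat V_b\to0$ in probability, and (6) follows from (4).

For the centered version, let $\bar\Delta$ be the average over the $n$ blocks meeting $\mathbf E_N$, where $N\le n\le b^2N$. Let $a=E\bar\Delta$, so that $a=O(N^{-1/2})$. Then
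$$\sum_B(\Delta_B-\bar\Delta)^2=\sum_B(\Delta_B-a)^2-n(\bar\Delta-a)^2 .$$
The differences $\Delta_B-a$ come from the deletion rule $T_{(B)}+a$ and satisfy $A_3$. Also $n\,\mathrm{Var}\,\bar\Delta\le2\eta+O(1/N)$ for every $\eta$. The result therefore follows from the uncentered case. $\square$

**Proof of Theorem 4.** By Bradley's theorem and Lemma 1, $\rho(k)$ decays exponentially.

*Step 1: the center of a square.* Let $m$ be odd. Let $H$ be a square of side $m\ell$, and $H^\circ$ its central square of side $\ell$. At most $4r\ell$ sites of $H^\circ$ are within distance $r$ of its complement. For a pattern $a$ on these sites,
$$E\,|P(a|X_{H^c})-P(a)|\le\rho\big((m-1)\ell/2\big)\sqrt{P(a)} .$$
By $A_1$, the law of the rest of $H^\circ$ given $a$ does not depend on $X_{H^c}$. Summing over $a$, the expected total variation distance between the conditional and unconditional laws of $X_{H^\circ}$ is at most
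$$|S|^{2r\ell}\rho\big((m-1)\ell/2\big).$$
Fix $m\ge3$ so that this is at most $e^{-\ell}$ for all $\ell\ge1$.

*Step 2: most of a square.* Let $\Lambda$ be a square of side $b-r$, with $b$ large. Take the largest $J$ with $m^{2J}\le\sqrt b$, and pack $\Lambda$ with squares of side $m^{2J}$. The fraction left over is $O(b^{-1/2})$.

Start with two independent copies $X,X'$ of the field. To *process* a square $H$, redraw each copy on $H$ from its own conditional law, coupled so as to maximize the probability of agreement on $H^\circ$. Process each square of the packing. Then process the $m^2-1$ noncentral subsquares of each, and continue for $J$ generations. No center is touched again after its square is processed.

At every stage both copies have the law of the field, $X_{\Lambda^c}$ is unchanged, and $X'$ is independent of $X_{\Lambda^c}$. The last statement holds because $X'$ is always updated by its own conditional law. By Step 1, the copies disagree on a given center with probability at most $2e^{-m^J}$. The centers fill all but a fraction $(1-m^{-2})^J$ of the packed squares. Therefore, for some $C>0$ and $c\in(0,1)$,
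$$E\,\bar d\big(\mathcal L(X_\Lambda|X_{\Lambda^c}),\mathcal L(X_\Lambda)\big)\le Cb^{-c}. \tag{20}$$

*Step 3: the bootstrap.* In each block of the bootstrap tiling, take the lower left square of side $b-r$. These squares form a separated family. Given the field off their union, apply the coupling (20) to each of them independently. This produces independent squares with the unconditional law. Extend each one independently to a full block with the law $\mu_b$ of a block of $X$. It follows that $P_N$ is within $\bar d$-distance $Cb^{-c}+2r/b$ of a tiling by independent $\mu_b$ blocks.

That tiling is within $\bar d$-distance $\|\hat\mu_b-\mu_b\|_{TV}$ of $P^\star$, where $\hat\mu_b$ is the empirical law of the $N$ circular blocks. Wrapping affects at most a fraction $2bN^{-1/2}$ of these blocks. For the corresponding unwrapped blocks of the infinite field, exponential decay of $\rho$ bounds the variance of the frequency of a pattern $a$ by $Cb^2\mu_b(a)/N$. Summing the standard deviations over the $|S|^{b^2}$ patterns gives (7). $\square$
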